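\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pt}{\mathcal{P}_2}
\newcommand{\one}{\mathbf{1}}

\title{\bf Momentum Neural ODE Control for Trajectory Approximation:\\ Liouville's Theorem Is the Only Obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve the trajectory approximation problem for momentum neural ordinary differential equations (ODEs), in which all particles are driven by one force that depends on their position but not on their velocity. Given a compactly supported initial measure without atoms, we show that a probability law on $C^1$ paths is a limit of trajectory laws of the neural ODE if and only if it compresses phase-space volume no more than Liouville's theorem allows. Positions and velocities are approximated uniformly in time, in the $2$-Wasserstein sense. The result holds in every dimension, and one neuron generating a conservative force is enough. It also holds for Newton's equation with arbitrarily small potentials. In particular, such forces reproduce magnetic motions and Langevin diffusions, and an ensemble that starts from rest can follow any law on $C^1$ paths with the same initial distribution. We also determine which compactly supported curves of phase-space measures can be tracked.
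\end{abstract}

\section{Introduction}

Neural ODEs~\cite{chen} turn questions about the expressive power of deep networks into questions about steering a probability measure with finitely many controls. For first-order models, approximate controllability was established in~\cite{rbz}; see~\cite{grb,aczl} for recent and stronger endpoint results. Elamvazhuthi, Gharesifard, Bertozzi and Osher~\cite{egbo} asked for control of the whole trajectory. They proved that narrow neural ODEs track every compactly supported solution of the continuity equation with a bounded Lipschitz vector field, and they proposed higher-order models as a further direction. Their argument, made quantitative in~\cite{elam}, rests on the density of the convex hull of the admissible vector fields.

This density fails for second-order models such as momentum residual networks~\cite{sander} and Hamiltonian flows~\cite{toth}. There the network supplies a force that depends only on position, so two particles at the same place receive the same force. Much is nevertheless known about the final time. Interpolation and universal approximation for momentum networks are proved in~\cite{rbaz}, where a tracking result is also obtained for a different model with a memory variable. Hamiltonian diffeomorphisms can be approximated by compositions of shears~\cite{bt}. Closest to our setting, Kazandjian, Pozzoli and Sigalotti~\cite{kps} study the Liouville equation with a controlled potential, and give systems for which every rearrangement of the initial density is approximately reachable. These endpoint results do not prescribe the motion at intermediate times. It is also known that particular motions arise as limits: suitable rescaled random forces produce a diffusion in velocity~\cite{kp}. To our knowledge, the set of all limit motions has not been identified, even when the force is an arbitrary function of time and position.

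A model for the answer comes from hydrodynamics. Brenier's generalized flows~\cite{brenier} are laws on paths subject to an incompressibility constraint, and Shnirelman~\cite{shnirelman} showed that in dimension at least three they are limits of smooth incompressible flows. In that theorem every divergence-free vector field is available. In our problem the phase space has dimension $2d$, half of the components of the vector field are fixed, and the control in the other half depends on only $d$ variables.

\emph{Statement of Contributions:} We give a necessary and sufficient condition for a law on paths to be approximable by a momentum neural ODE. The condition is a single linear inequality, which expresses Liouville's theorem. From it we derive a necessary and sufficient condition for tracking a compactly supported curve of measures. The main step is to show that a small potential can, in an arbitrarily short time, carry out any permutation of small cubes in velocity space, with almost no particle making a detour. The physical mechanism behind this is the phase displacement used in particle accelerators~\cite{symon}. The results are qualitative: we do not estimate the size of the weights or the number of switches.

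\section{Problem Formulation and Motivation}

Fix $d\ge1$, a horizon $T>0$ and a friction coefficient $\gamma\ge0$. We study
\begin{equation}\label{eq:ode}
\dot x=v,\qquad \dot v=-\gamma v+F(t,x),\qquad z=(x,v)\in\R^{2d}.
\end{equation}
The \emph{momentum neural ODE} is the case
\begin{equation}\label{eq:net}
F(t,x)=A(t)\Sigma(W(t)x+\theta(t)),
\end{equation}
where $\Sigma$ applies an activation function $\sigma$ to each coordinate, and $A(t),W(t)\in\R^{d\times d}$, $\theta(t)\in\R^d$ are the controls. A special case of~\eqref{eq:net} is the \emph{conservative neuron}
\begin{equation}\label{eq:neuron}
F(t,x)=\alpha(t)\,w(t)\,\sigma\big(w(t)\cdot x+\theta(t)\big),\qquad \alpha(t),\theta(t)\in\R,\quad w(t)\in\R^d,
\end{equation}
which is a gradient in $x$. When the initial state has law $\mu_0$, the law of the state solves the Liouville equation
\begin{equation}\label{eq:pde}
\partial_t\mu+v\cdot\nabla_x\mu+\nabla_v\cdot\big((F(t,x)-\gamma v)\mu\big)=0 .
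\end{equation}

\begin{problem}\label{prob}
For which random paths, and for which curves of measures, are there controls such that the solutions of~\eqref{eq:ode}, respectively~\eqref{eq:pde}, stay arbitrarily close to them on all of $[0,T]$?
\end{problem}

Rapid switching between finitely many fields of the form~\eqref{eq:net} only produces other forces $F(t,x)$. This suggests that the answer consists of solutions of~\eqref{eq:ode} and~\eqref{eq:pde}. Theorems~\ref{thm:main} and~\ref{thm:curves} show that it is far larger. Besides describing which dynamics a momentum network can fit, they describe what can be done to a swarm of inertial agents, or to a beam of non-interacting particles, with one external field.

\section{Notation and Preliminaries}

We write $|B|$ for the Lebesgue measure of a set $B$, $B_R$ for the closed ball of radius $R$ about the origin, and $\one=(1,\dots,1)$. Constants $C$ depend only on $d$ and $T$. The path space is the separable Banach space
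\[
\X=\{Z=(X,V)\in C([0,T];\R^{2d}):\ \dot X=V\},\qquad \|Z\|=\sup_t|Z_t| .
\]
On both $\R^{2d}$ and $\X$, the symbol $\Pt$ denotes the probability measures with finite second moment, and $W_2$ is the $2$-Wasserstein distance. The image of a measure $\Pi$ on $\X$ under $Z\mapsto Z_t$ is written $\Pi_t$. Note that $\sup_tW_2(\Pi_t,\Pi'_t)\le W_2(\Pi,\Pi')$.

A \emph{force} is a function $F(t,x)$ that is measurable in $t$, Lipschitz in $x$ uniformly in $t$, and such that $F(\cdot,0)$ is bounded. The flow $\Phi^F_t$ of~\eqref{eq:ode} is then bi-Lipschitz, and by Liouville's theorem it multiplies volumes by $e^{-\gamma dt}$. We denote by $\Pi^F$ the law of the path $\Phi^F(z)\in\X$ when $z$ has law $\mu_0$. The curve $t\mapsto\Pi^F_t$ is the weak solution of~\eqref{eq:pde}. A \emph{potential} is a function $U(t,x)$, compactly supported in $x$, obtained by concatenating finitely many smooth functions on compact time intervals. It defines the force $-\nabla U$.

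\begin{assumption}\label{asmp}
The following conditions hold.
\begin{enumerate}
\item \textbf{(Activation)} The function $\sigma$ is globally Lipschitz and is not affine.
\item \textbf{(Initial measure)} The probability measure $\mu_0$ on $\R^{2d}$ has compact support and no atoms.
\end{enumerate}
\end{assumption}

Write $\mu_0=\rho_0\,dz+\mu_0^{\rm sing}$, where $\mu_0^{\rm sing}$ is concentrated on a Lebesgue-null Borel set $\mathcal N$, and $\rho_0$ is finite, Borel, and zero on $\mathcal N$. Put $\Omega=\{\rho_0>0\}$. The \emph{specific volume} is
\[
s_0=1/\rho_0\ \text{ on }\Omega,\qquad s_0=0\ \text{ elsewhere}.
\]
Thus $s_0\mu_0$ is Lebesgue measure restricted to $\Omega$, and $|\Omega|<\infty$.

\begin{definition}
A measure $\Pi$ on $\X$ satisfies the \emph{Liouville inequality} if
\begin{equation}\label{eq:L}
\int_{\{Z_t\in B\}} s_0(Z_0)\,d\Pi(Z)\le e^{\gamma dt}\,|B|\qquad\text{for all }t\in[0,T]\text{ and all Borel }B\subset\R^{2d}.
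\end{equation}
\end{definition}

The left side is the volume initially occupied by the particles that are in $B$ at time $t$. We will use four classical results.
\begin{enumerate}[(F1)]
\item If $\sigma$ is continuous and not a polynomial, the span of the functions $q\mapsto\sigma(\lambda q+\theta)$ is dense in $C(\R)$ for uniform convergence on compact sets~\cite{leshno}.
\item Let $m_1,\dots,m_k$ be finite atomless measures, and let $p_1,\dots,p_l\ge0$ be measurable functions with sum $1$. There is a measurable partition $E_1,\dots,E_l$ with $m_j(E_i)=\int p_i\,dm_j$ for all $i,j$~\cite{dww}.
\item The edges of a finite bipartite multigraph with degrees at most $N$ can be colored with $N$ colors so that edges sharing a vertex have different colors~\cite{konig}.
\item Let a Borel family of probability measures $m_t$ solve the continuity equation weakly, with a bounded Borel vector field and initial datum $m_0$. Then some random integral curve of this field has law $m_t$ at $t=0$ and at almost every $t$~\cite[Lemma 8.1.2 and Theorem 8.2.1]{ags}.
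\end{enumerate}

\section{Analysis}

We first state the answer to Problem~\ref{prob} for random paths.

\begin{theorem}\label{thm:main}
\textbf{(Main Result)} Under Assumption~\ref{asmp}, let $\Pi\in\Pt(\X)$ satisfy $\Pi_0=\mu_0$. The following are equivalent.
\begin{enumerate}[(a)]
\item The law $\Pi$ satisfies the Liouville inequality~\eqref{eq:L}.
\item For every $\epsilon>0$ there is a force $F$ with $W_2(\Pi^F,\Pi)\le\epsilon$.
\item For every $\epsilon>0$ there is such a force of the form $-\nabla U$, where $U$ is a potential with $|U|\le\epsilon$.
\item For every $\epsilon>0$ there is such a force of the form~\eqref{eq:neuron}, with piecewise constant controls.
\end{enumerate}
\end{theorem}

We call these laws \emph{approximable}. If the support of $\mu_0$ is unbounded, conditioning on $|Z_0|\le R$ shows that~\eqref{eq:L} still implies approximability in the sense of weak convergence.

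\begin{corollary}\label{cor:ex}
\textbf{(Velocity-Dependent and Random Forces)} Let Assumption~\ref{asmp} hold.
\begin{enumerate}[(a)]
\item If $\mu_0$ is singular, for instance if all particles start from rest, then every $\Pi\in\Pt(\X)$ with $\Pi_0=\mu_0$ is approximable.
\item Let $G(t,x,v)$ be $C^1$ with bounded derivatives, and let $\Theta_t$ be the flow of $\dot x=v$, $\dot v=-\gamma v+G(t,x,v)$. Piecewise constant controls in~\eqref{eq:neuron} can make $\int\|\Phi^F(z)-\Theta(z)\|^2d\mu_0(z)$ arbitrarily small if and only if
\[
\int_0^t(\nabla_v\cdot G)(t',\Theta_{t'}(z))\,dt'\ge0\qquad\text{for all }t\in[0,T]\text{ and almost every }z\in\Omega .
\]
This includes the magnetic forces $G=M(t,x)v$ of this class, with $M$ skew-symmetric.
\item Let $F_0$ be a force, let $\lambda\in\R$, and let $\mathsf B$ be a Brownian motion independent of $Z_0\sim\mu_0$. The law of the Langevin process $dX=V\,dt$, $dV=(F_0(t,X)-\gamma V)\,dt+\lambda\,d\mathsf B$ is approximable.
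\end{enumerate}
\end{corollary}

A curve of measures does not record which particle goes where. The answer for curves therefore involves a label $s$, the specific volume that a particle carries with it.

\begin{theorem}\label{thm:curves}
\textbf{(Curves of Measures)} Under Assumption~\ref{asmp}, let $\mu\in C([0,T];\Pt(\R^{2d}))$ start at $\mu_0$ and be supported in a fixed ball. Then piecewise constant controls in~\eqref{eq:neuron}, or equivalently arbitrary forces, can make $\sup_tW_2(\Pi^F_t,\mu_t)$ arbitrarily small if and only if there is a Borel family of probability measures $\bar\mu_t(dz,ds)$ on $\R^{2d}\times[0,\infty)$ with the following two properties.
\begin{enumerate}[(a)]
\item For almost every $t$, the $z$-marginal of $\bar\mu_t$ is $\mu_t$, and $\int_{\{z\in B\}}s\,d\bar\mu_t\le e^{\gamma dt}|B|$ for all Borel $B$.
\item For every $\phi(t,x,s)\in C_c^\infty([0,T)\times\R^d\times\R)$,
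\[
\int_0^T\!\!\int(\partial_t\phi+v\cdot\nabla_x\phi)\,d\bar\mu_t\,dt=-\int\phi(0,x,s_0(z))\,d\mu_0(z).
\]
\end{enumerate}
\end{theorem}

The test functions in (b) do not depend on $v$, so no balance of momentum or energy survives in the limit. In two important cases the label disappears.

\begin{corollary}\label{cor:curves}
Let $\mu$ be as in Theorem~\ref{thm:curves}, and consider conservation of mass in the weak sense,
\begin{equation}\label{eq:mass}
\partial_t\int\mu_t(\cdot,dv)+\nabla_x\cdot\int v\,\mu_t(\cdot,dv)=0 .
\end{equation}
If $\mu_0$ is singular, then $\mu$ can be tracked if and only if~\eqref{eq:mass} holds. If $\mu_0$ is uniform on $\Omega$, then $\mu$ can be tracked if and only if~\eqref{eq:mass} holds and each $\mu_t$ has a density bounded by $e^{\gamma dt}/|\Omega|$.
\end{corollary}

The proof of sufficiency has three stages. An accelerating array of low barriers exchanges two adjacent slabs in velocity space. Commutators of these exchanges give all permutations of velocity cubes. Finally, we cut $\mu_0$ into small parcels and use the permutations to route the parcels along prescribed paths; inequality~\eqref{eq:L} guarantees that there is room. Passing through permutations of cubes is a classical idea, see~\cite{lax,shnirelman}, and it is also used in~\cite{kps,grb}.

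Friction can be removed at the outset. Put $t'=\int_0^te^{-\gamma q}dq$ and $v'=e^{\gamma t}v$. Then~\eqref{eq:ode} becomes $dx/dt'=v'$, $dv'/dt'=e^{2\gamma t}F$. This substitution is an isomorphism of path spaces. It turns~\eqref{eq:L} and the conditions of Theorem~\ref{thm:curves} into their versions with $\gamma=0$, and undoing it does not increase the size of a potential. \emph{From now on we take $\gamma=0$, except in the proofs of the corollaries.}

We begin by describing the maps that can be carried out almost instantly, keeping track of how far the particles stray in the process.

\begin{definition}\label{def:kick}
Let $\Psi:\R^{2d}\to\R^{2d}$ be Borel, and let $r$ be a locally bounded Borel function with $|\Psi(z)-z|\le r(z)$. We call $\Psi$ a \emph{kick with excursion $r$} if the following holds. For every compactly supported probability measure $\mu$ and every $\eta>0$, there are $\tau\in(0,\eta]$ and a potential on $[0,\tau]$, with $|U|\le\eta$, whose flow satisfies
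\[
|\Phi_\tau(z)-\Psi(z)|\le e(z),\qquad \sup_{t\le\tau}|\Phi_t(z)-z|\le r(z)+e(z)
\]
for some function $e$ with $\|e\|_{L^2(\mu)}\le\eta$.

A map $g:\R^d\to\R^d$ is a \emph{move with excursion $r(v)$} if, for every Borel set $D\subset\R^d$, the map that sends $(x,v)$ to $(x,g(v))$ for $x\in D$, and fixes all other points, is a kick with excursion $1_D(x)r(v)$.
\end{definition}

\begin{lemma}\label{lem:rules}
Let $\Psi_1,\Psi_2,\dots$ be kicks with excursions $r_1,r_2,\dots$.
\begin{enumerate}[(i)]
\item The map $\Psi_m\circ\dots\circ\Psi_1$ is a kick with excursion $\max_j\big(|z_{j-1}-z|+r_j(z_{j-1})\big)$, where $z_0=z$ and $z_j=\Psi_j(z_{j-1})$.
\item Suppose that $\Psi_m\to\Psi$ and $\limsup_m r_m\le r$ pointwise, with $r$ Borel and locally bounded, and that $\limsup_m\sup_{B_R}r_m<\infty$ for each $R$. Then $\Psi$ is a kick with excursion $r$.
\item Let $0<t_1<\dots<t_m<T$. Let $Y_t(z)$ be the right-continuous trajectory that starts at $z$, jumps by $\Psi_j$ at time $t_j$, and flies freely otherwise. For every $\eta>0$ there is a potential with $|U|\le\eta$ whose flow satisfies
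\[
\sup_{t\le T}|\Phi_t(z)-Y_t(z)|\le2\max_jr_j\big(Y_{t_j-}(z)\big)+e(z),\qquad\|e\|_{L^2(\mu_0)}\le\eta .
\]
\end{enumerate}
Statements (i) and (ii) also hold for moves.
\end{lemma}

\begin{proof}
For (i), apply Definition~\ref{def:kick} to $\Psi_j$ and to the law of $z_{j-1}$, which has compact support. Do this in the order $j=m,\dots,1$. The flow of a potential is globally Lipschitz, so an error made at stage $j$ is later amplified by at most a factor that is already known when stage $j$ is chosen. The total error in $L^2(\mu)$ and the total duration can therefore be made as small as we wish.

For (ii), add $|\Psi_m-\Psi|+(r_m-r)_+$ to the error function of $\Psi_m$. This term tends to zero in $L^2(\mu)$ by dominated convergence.

For (iii), run the potential of $\Psi_j$ on a short interval $[t_j,t_j+\tau_j]$, and put $U=0$ at other times. Choose the potentials in reverse order as in (i). Shortening a free flight by $\tau_j$ adds an error $O(\tau_j)$ at stage $j$. During the $j$th kick, both the true and the ideal state are within $r_j(Y_{t_j-})$ of $Y_{t_j-}$, up to these errors.
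\end{proof}

The next proposition is the only place where a potential is constructed by hand. It uses the fact that a thin barrier of height $\delta^2/2$ reflects the particles whose normal speed relative to it is less than $\delta$, and is invisible to the faster ones.

\begin{proposition}\label{prop:slab}
Let $\nu$ be a unit vector, $c\in\R$, $\ell>0$, and $S=\{v:c\le\nu\cdot v<c+\ell\}$. The map that exchanges $S$ and $S+\ell\nu$ by translation, and fixes all other velocities, is a move with excursion $2\ell$.
\end{proposition}

\begin{proof}
Fix $D$, $\mu$ and $\eta\le1$, and write $v_\nu=\nu\cdot v$. The exchanges with parameter $c'$ converge pointwise to the given one as $c'\uparrow c$, and $\mu\{v_\nu\in c'+\ell\mathbb Q\}=0$ for all but countably many $c'$. Arguing as in Lemma~\ref{lem:rules}(ii), we may assume that $c$ itself has this property. Choose an integer $M$ with $\delta:=\ell/(2M)\le\eta/10$, and put
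\[
J_i=\big(c+2i\delta,\ c+2(i+1)\delta\big),\qquad 0\le i<2M .
\]

\emph{Step 1: the potential, and a bound for all particles.} Let $\beta(q)=\exp(1-1/(1-q^2))$ for $|q|<1$, and $\beta(q)=0$ otherwise. For $0<\kappa<L/2$ and a smooth compactly supported cutoff $0\le\chi\le1$, a \emph{sweep} is the potential
\[
U(t,x)=\chi(x)\,b\big(\nu\cdot x-y(t)\big),\qquad b(q)=\frac{\delta^2}2\sum_{j\in\Z}\beta\Big(\frac{q-jL}\kappa\Big),
\]
where
\[
y(t)=y_0+(c+\delta)t+\frac{at^2}2,\qquad a=\frac{2\ell-2\delta}\tau .
\]
In time $\tau$, the speed $\dot y$ of the barriers rises from the midpoint of $J_0$ to the midpoint of $J_{2M-1}$. We run $M$ sweeps in succession. Each has its own clock, its own phase $y_0$, and its own duration $\tau'\le\tau$ close to $\tau$. Clearly $0\le U\le\eta$.

Along any trajectory, the quantity $\mathcal E=\frac12|v-\dot y\nu|^2+U$ satisfies
\[
\dot{\mathcal E}=-a(v_\nu-\dot y)+\dot y\,b\;\nu\cdot\nabla\chi .
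\]
Suppose that $\tau\|\nabla\chi\|_\infty\le1$. Then $\tau|\dot{\mathcal E}|\le2\ell\sqrt{2\mathcal E}+(|c|+2\ell)\delta^2$. Hence, throughout the $M$ sweeps, the speeds of all particles starting in $\operatorname{supp}\mu$ are bounded by a constant $\Lambda$ that depends only on $\operatorname{supp}\mu$, $c$, $\ell$ and $M$.

Choose compact subsets of $\operatorname{supp}\mu$,
\[
K_1\subset\{x\in D,\ v_\nu\notin c+2\delta\Z\},\qquad K_2\subset\{x\notin D\},
\]
such that the remaining mass is at most $(\eta/(20\Lambda+10\ell))^2$. The velocity errors of the remaining particles then contribute at most $\eta/10$ to $\|e\|_{L^2(\mu)}$. The projections of $K_1$ and $K_2$ to position space are disjoint compact sets. Take $\chi=1$ near the first and $\chi=0$ near the second. Then take $\tau$ so small that $\tau\|\nabla\chi\|_\infty\le1$, that $M\tau(1+\Lambda)\le\eta/10$, and that particles from $K_1$ and $K_2$ stay in these neighborhoods. Particles from $K_2$ feel no force. For particles from $K_1$ only the component $v_\nu$ changes, and it remains to study them.

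\emph{Step 2: barriers of zero width.} Put $q=\nu\cdot x-y(t)$ and $u=\dot q$. Consider first the ideal motion in which $\dot u=-a$ between the walls $q\in L\Z$, and a particle is reflected at a wall if $|u|<\delta$ and crosses it if $|u|>\delta$. This motion conserves $u^2/2+aq$. Call a trajectory \emph{degenerate} if it starts or ends on a wall, or meets a wall with $|u|\in\{0,\delta\}$.

Take a nondegenerate trajectory whose initial $v_\nu$ has distance at least $\iota>0$ from $c+2\delta\Z$. Below, $o(1)$ refers to $L\to0$ and $\tau'\to\tau$, uniformly over such trajectories. For one sweep there are three cases.
\begin{itemize}
\item If $v_\nu\notin[c,c+2\ell]$, then $|u|\ge\delta+\iota$ throughout, and $v_\nu$ does not change.
\item If $v_\nu\in J_0$, then $u(0)^2+2aL<\delta^2$ for small $L$. The particle stays between two consecutive walls, and $|u(t)|=|u(0)|+o(1)$. It ends with $v_\nu=c+2\ell-\delta\pm|u(0)|+o(1)\in J_{2M-1}$.
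\item If $v_\nu\in J_i$ with $i\ge1$, then $u(0)\ge\delta+\iota$. The particle crosses walls, losing $2aL$ in $u^2$ from one to the next, until it meets a wall with speed $u_*$ satisfying $\delta^2-2aL<u_*^2<\delta^2$. This happens before the sweep ends, since otherwise $u$ would decrease to at most $\delta-\iota+o(1)$. The particle is reflected and returns to the previous wall with $u^2=u_*^2+2aL>\delta^2$. It crosses that wall and all later ones. Thus it is reflected exactly once, and $v_\nu$ decreases by $2u_*=2\delta+o(1)$.
\end{itemize}
So a sweep sends $J_i$ to $J_{i-1}$, with indices modulo $2M$, and changes the distance from $v_\nu$ to $c+2\delta\Z$ by $o(1)$. Fix $L$ small and restrict the durations to be near $\tau$. After $M$ sweeps, every nondegenerate particle from $K_1$ that started in $J_i$ is in $J_{i-M}$, and the others are unchanged. Its final velocity is within $2\delta$ of the required one, and its velocity never differs from the initial one by more than $2\ell$.

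By conservation of $u^2/2+aq$, a given particle starts on a wall, or meets one with $|u|\in\{0,\delta\}$, for at most countably many phases $y_0$. For the other phases it meets the walls at finitely many times. By Fubini's theorem we can choose the phases and durations, one sweep after another, so that $\mu$-almost every particle from $K_1$ is nondegenerate.

\emph{Step 3: barriers of small width.} Near a wall, rescale $q-jL$ and time by $1/\kappa$. The equation of motion becomes $Q''=-\frac{\delta^2}2\beta'(Q)-\kappa a$. For $\kappa=0$, a particle entering $[-1,1]$ with speed $|u|\notin\{0,\delta\}$ leaves it in finite time with the same speed. It is reflected if $|u|<\delta$ and transmitted if $|u|>\delta$, and meanwhile its velocity stays within $2\delta$ of both the incoming and the outgoing value. Apply continuous dependence at each of the finitely many encounters. As $\kappa\to0$, the final state of every nondegenerate particle converges to the ideal one, and its velocity is eventually within $3\delta$ of the ideal velocity at all times. The bound $\Lambda$ and dominated convergence now give $\|e\|_{L^2(\mu)}\le\eta$ for small $\kappa$.
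\end{proof}

As a first consequence, velocities can be shifted by an arbitrary bounded function of position.

\begin{lemma}\label{lem:shift}
For every bounded Borel function $p:\R^d\to\R^d$, the map $(x,v)\mapsto(x,v+p(x))$ is a kick with excursion $3|p(x)|$.
\end{lemma}

\begin{proof}
First let $p\neq0$ be constant. Put $\nu=-p/|p|$ and $S_j=\{j|p|\le\nu\cdot v<(j+1)|p|\}$. Exchange $S_j$ and $S_{j+1}$ for $j=-m,\dots,m$, in this order. On $S_{-m+1}\cup\dots\cup S_{m+1}$ the result is translation by $p$, with excursion at most $3|p|$. Letting $m\to\infty$ in Lemma~\ref{lem:rules}(ii), we see that this translation is a move. Composing over disjoint sets $D$ gives the claim for simple functions, and another limit gives the general case.
\end{proof}

A barrier distinguishes particles by one component of their velocity only. To act on a single box, we take commutators of exchanges of nearly parallel slabs. All boxes below are products of half-open intervals $[\cdot,\cdot)$.

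\begin{lemma}\label{lem:box}
The exchange, by translation, of two boxes of a rectangular grid that share a face is a move with excursion at most $C$ times the longest side of the boxes.
\end{lemma}

\begin{proof}
Let the boxes be $Q$ and $Q+2u$. Cut them into four consecutive half-boxes $Q_1,\dots,Q_4$, with $Q_{i+1}=Q_i+u$. The exchange is the cycle $(Q_1\,Q_2\,Q_3)$ followed by the cycle $(Q_2\,Q_3\,Q_4)$. It is therefore enough to realize, for a half-box $Q'$, the cycle
\begin{equation}\label{eq:cycle}
v\mapsto v+u\mapsto v-u\mapsto v\qquad(v\in Q').
\end{equation}

We use a standard identity. Let $f,g$ be bijections, and let $E$ be the set of points moved by both. If $f(E)\cap E=g(E)\cap E=\emptyset$, then $[f,g]=fgf^{-1}g^{-1}$ acts by
\begin{equation}\label{eq:comm}
v\mapsto f(v)\mapsto g(v)\mapsto v\qquad(v\in E)
\end{equation}
and fixes all other points. This follows by substitution, because $g$ fixes $f^{\pm1}(E)$ and $f$ fixes $g^{\pm1}(E)$ pointwise.

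Fix a large integer $m$. Choose linearly independent vectors $p_1,\dots,p_d$, with $p_j$ close to $(j+1)u$, and put $p_{d+1}=-u$ and $p_{d+2}=u$. For each $j$, partition $\R^d$ into half-open slabs normal to $p_j$, of width $|p_j|/k$. For large $k$, the cells of the common refinement have diameter less than $1/(2m)$.

Let $E=S_1\cap\dots\cap S_{d+2}$ be a cell contained in $Q'-\one/m$. Let $f_j$ be the exchange of the slabs $S_j$ and $S_j+p_j$. It is a product of exchanges of adjacent slabs, so it is a move with excursion $C|u|$. Define
\[
g_1=f_1,\qquad g_j=[f_j,g_{j-1}].
\]
Then $g_{d+2}$ is a word of length at most $C$ in the $f_j$, and hence a move with excursion $C|u|$.

To evaluate this word on $B_m$, we may replace $f_j$ by the exchange of $S_j'$ and $S_j'+p_j$, where $S_j'=S_j\cap B_{m+C|u|}$ and $C$ is large enough. Fix $v_0\in E$, and call $u\cdot(v-v_0)/|u|^2$ the height of $v$. Suppose the $p_j$ were chosen close enough to $(j+1)u$, depending on $m$, and then $k$ large enough. Then all the sets $S_j'$ have heights in $(-\frac14,\frac14)$, while the sets $S_j'+p_j$ have heights at distance less than $\frac12$ from the distinct nonzero integers $2,\dots,d+1,-1,1$. So the sets $S_j'+p_j$ are disjoint from each other and from all the $S_i'$. By~\eqref{eq:comm} and induction, for $j\ge2$ the modified $g_j$ is the cycle
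\[
v\mapsto v+p_j\mapsto v+p_{j-1}\mapsto v\qquad(v\in S_1'\cap\dots\cap S_j').
\]
On $B_m$, therefore, $g_{d+2}$ is the cycle~\eqref{eq:cycle} with $E$ in place of $Q'$. In particular it preserves $B_m$.

Compose these words over all cells contained in $Q'-\one/m$, and let $E_m$ be the union of those cells. The cycles have disjoint supports. On $B_m$ the result is~\eqref{eq:cycle} with $E_m$ in place of $Q'$, and its excursion there is at most $C|u|$. Since $Q'$ is half-open, $1_{E_m}\to1_{Q'}$ pointwise. We conclude by Lemma~\ref{lem:rules}(ii).
\end{proof}

If a long cycle is written as a product of transpositions in the usual way, one cube travels around the whole cycle. The next proof assigns this detour to a vanishing piece of a cube.

\begin{proposition}\label{prop:perm}
Let $g$ permute, by translations, finitely many cubes of a grid of side $\lambda$, and fix the other cubes. Then $g$ is a move with excursion $|g(v)-v|+C\lambda$.
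\end{proposition}

\begin{proof}
First let $g$ transpose two boxes of a grid with sides at most $\lambda$. Join them by a path of adjacent boxes that is monotone in each coordinate. Carry the first box along the path by adjacent exchanges, and then carry the second one back. These two boxes never move farther than their final displacement, and every other box moves by at most one step. Lemmas~\ref{lem:box} and~\ref{lem:rules}(i) give the claim in this case.

Next let $g$ be a cycle $Q_1\to\dots\to Q_l\to Q_1$. Cut each $Q_i$ into equal slices $Q_i^1,\dots,Q_i^m$, in increasing order of the first coordinate. Let $g_m$ be the cycle
\[
Q_1^1\to\dots\to Q_l^1\to Q_1^2\to\dots\to Q_l^2\to\dots\to Q_l^m\to Q_1^1 .
\]
Realize $g_m$ by transposing consecutive slices of this list, beginning with $(Q_{l-1}^m\,Q_l^m)$ and working backward. Each point outside $Q_l^m$ is moved by at most one of these transpositions, so its excursion is at most $|g_m(v)-v|+C\lambda$. On $Q_l^m$ the excursion is bounded uniformly in $m$. The half-open slices $Q_l^m$ decrease to the empty set, and $g_m\to g$ pointwise. Hence Lemma~\ref{lem:rules}(ii) applies.

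A general $g$ is a product of disjoint cycles. Each point is moved by at most one of them, so Lemma~\ref{lem:rules}(i) gives the stated excursion.
\end{proof}

Kicks do not change positions. Two parcels at the same place must therefore leave with different velocities, and we have to plan ahead so that no place becomes overcrowded. The following lemma does this by the edge-coloring method familiar from switching networks~\cite{benes}.

\begin{lemma}\label{lem:route}
Let a translate of a lattice in $\R^d$ be partitioned into cells of $N$ sites each. Consider finitely many parcels. Each has an itinerary of cells $(P_0,\dots,P_n)$, $n\ge2$, and sites $a_0\in P_0$, $a_1\in P_1$ with $2a_1-a_0\in P_2$. Suppose that the pairs $(a_0,a_1)$ are distinct, and that for all $k,P,P'$ at most $N^2$ parcels have $(P_k,P_{k+1})=(P,P')$. Then one can choose sites $a_k\in P_k$, $2\le k\le n$, so that for each $k<n$ different parcels have different pairs $(a_k,a_{k+1})$.
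\end{lemma}

\begin{proof}
We choose the sites inductively, maintaining the property
\begin{equation}\label{eq:inv}
\text{for each site $b$ and cell $P'$, at most $N$ parcels have $a_k=b$ and $P_{k+1}=P'$.}
\end{equation}
It holds for $k=1$, because the parcels in question have distinct sites $2b-a_0\in P'$.

Assume~\eqref{eq:inv}, fix $P'$, and consider the parcels with $P_{k+1}=P'$. For each cell $P''$, divide those with $P_{k+2}=P''$ into at most $N$ groups of size at most $N$. If $k+1=n$, let each parcel be its own group. Form a bipartite multigraph in which each parcel is an edge joining its site $a_k$ to its group. All degrees are at most $N$. By (F3), color the edges with the $N$ sites of $P'$, and let $a_{k+1}$ be the color. Parcels with the same $a_k$ receive different sites. A given site is used at most once in each group, which gives~\eqref{eq:inv} for $k+1$.
\end{proof}

We now assemble the approximation. For later use, we allow a small part of the target law to violate the Liouville inequality.

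\begin{proposition}\label{prop:approx}
Let Assumption~\ref{asmp} hold, with $\operatorname{supp}\mu_0\subset B_R$ and $R\ge1$. Let $\Pi\in\Pt(\X)$ satisfy $\Pi_0=\mu_0$. Let $0\le\Pi'\le\Pi$ be concentrated on $\{\|Z\|\le R\}$ and satisfy~\eqref{eq:L}. Then for every $\epsilon>0$ there is a potential with $|U|\le\epsilon$ and
\[
W_2^2(\Pi^{-\nabla U},\Pi)\le\epsilon+C\int(R^2+\|Z\|^2)\,d(\Pi-\Pi').
\]
\end{proposition}

\begin{proof}
\emph{Step 1: itineraries.} Fix a small $\eta\in(0,\epsilon)$. Restrict $\Pi'$ to a compact set of paths, losing mass at most $\eta$, and multiply it by $1-\eta$. The velocities of the remaining paths have a common modulus of continuity $\omega$. Choose $\tau=T/n$, $n\ge2$, so small that
\begin{equation}\label{eq:tau}
(1-\eta)\big(1+2\omega(\tau)/\eta\big)^d<1,\qquad 12d\,\omega(2\tau)\le\eta^2 .
\end{equation}
Put $t_k=k\tau$ and $H=\eta\tau$. Partition position space into cubic cells of side $H$, with corners in $o+H\Z^d$.

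Remove the paths for which one of $X_{t_0},X_{t_1},X_{t_2}$ is within $2\tau\omega(2\tau)$ of the boundary of its cell. On average over $o\in[0,H)^d$, their mass is at most $12d\,\omega(2\tau)/\eta\le\eta$. Fix $o$ so that this mass is at most $\eta$, and so that, $\mu_0$-almost surely, no coordinate of $x-o$ or of $x+\tau v-o$ lies in $H\mathbb Q$. The second requirement holds for almost every $o$. Let $\Pi''$ be what is left of $\Pi'$.

The itinerary of a path is the sequence $I=(P_0,\dots,P_n)$ of cells with $X_{t_k}\in P_k$. Only finitely many itineraries occur. Let $\Pi^I$ be the restriction of $\Pi''$ to the paths with itinerary $I$. Since $|X_{t_k}-X_0-t_kV_0|\le2\tau\omega(2\tau)$ for $k\le2$, the measure $\Pi^I_0$ is concentrated on the open set
\[
O_I=\{(x,v):\ x+t_kv\in\operatorname{int}P_k\ \text{ for }k=0,1,2\}.
\]
If $X_{t_k}\in P$ and $X_{t_{k+1}}\in P'$, then $Z_{t_k}$ belongs to $\{x\in P,\ \operatorname{dist}(x+\tau v,P')\le\tau\omega(\tau)\}$. This set has volume at most $H^d(H+2\tau\omega(\tau))^d\tau^{-d}$. By~\eqref{eq:L} and~\eqref{eq:tau},
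\begin{equation}\label{eq:cap}
\sum_{I:\,(P_k,P_{k+1})=(P,P')}\ \int s_0(Z_0)\,d\Pi^I<H^{2d}\tau^{-d}\qquad\text{for all }k,P,P'.
\end{equation}

\emph{Step 2: parcels.} Write $\Pi^I_0=p_I\mu_0$, where $\sum_Ip_I\le1$. Apply (F2) to the functions $p_I$ and $1-\sum_Ip_I$, and to the measures $\mu_0$, $s_0\mu_0$ and $\mu_0|_{O_I^c}$. We obtain disjoint sets $E_I$ with
\[
\mu_0(E_I)=\Pi^I(\X),\qquad |E_I\cap\Omega|=\int s_0(Z_0)\,d\Pi^I,\qquad\mu_0(E_I\setminus O_I)=0 .
\]
Choose compact sets $K_I\subset E_I\cap O_I\cap(\Omega\cup\mathcal N)$ with $\sum_I\mu_0(E_I\setminus K_I)\le\eta$. Then $|K_I|\le\int s_0(Z_0)\,d\Pi^I$.

Let $H/h$ be a large integer, and call the points of $o+h\Z^d$ sites. Each cell contains $N=(H/h)^d$ sites. A pair of sites $(a_0,a_1)$ defines the parcel
\[
\{(x,v):\ x\in a_0+(0,h)^d,\ \ x+\tau v\in a_1+(0,h)^d\},
\]
of volume $h^{2d}\tau^{-d}$. The parcels are disjoint and cover $\mu_0$-almost every point. Give the itinerary $I$ to each parcel that meets $K_I$, and ignore the other parcels.

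For small $h$, no parcel meets two of the disjoint compact sets $K_I$. Moreover, a parcel with itinerary $I$ has its closure in $O_I$, so that $a_0\in P_0$, $a_1\in P_1$ and $2a_1-a_0\in P_2$. As $h\to0$, the total volume of the parcels meeting $K_I$ has upper limit at most $|K_I|$. By the strict inequality~\eqref{eq:cap}, for small $h$ at most $N^2$ parcels have $(P_k,P_{k+1})=(P,P')$. Fix such an $h$ with $nh/\tau\le\eta$. Lemma~\ref{lem:route} gives each parcel a sequence of sites $a_0,\dots,a_n$.

\emph{Step 3: kicks.} For $1\le k<n$, define $\Psi_k$ as follows. Let $b$ be a site such that $a_k=b$ for some parcel, and let $x=b+\xi$ with $\xi\in[0,h)^d$. We change the velocity in three stages.
\begin{enumerate}
\item Add $(h\one-\xi)/\tau$.
\item For every parcel with $a_k=b$, translate the cube $\tau^{-1}(b-a_{k-1}+[0,h)^d)$ onto the cube $\tau^{-1}(a_{k+1}-b+[0,h)^d)$. The source cubes are distinct, and so are the target cubes. Extend this assignment to a permutation of the set of all source and target cubes.
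\item Subtract $\xi/\tau$.
\end{enumerate}
Over all other positions, let $\Psi_k$ be the identity. By Lemma~\ref{lem:shift}, Proposition~\ref{prop:perm} and Lemma~\ref{lem:rules}(i), $\Psi_k$ is a kick with excursion $|\Psi_k(z)-z|+Ch/\tau$.

Let $Y(z)$ be the ideal trajectory with the kick $\Psi_k$ at time $t_k$. We claim that, for $z$ in one of our parcels, the position at time $t_k$ is $a_k+\xi_k$ with $\xi_k\in(0,h)^d$. This holds for $k=0,1$. If it holds up to $k$, the incoming velocity at time $t_k$ is $(a_k-a_{k-1}+\xi_k-\xi_{k-1})/\tau$. After the first stage it is $(a_k-a_{k-1}+h\one-\xi_{k-1})/\tau$, which lies in the correct source cube. The outgoing velocity is then $(a_{k+1}-a_k+h\one-\xi_{k-1}-\xi_k)/\tau$. The claim follows, with $\xi_{k+1}=h\one-\xi_{k-1}$.

\emph{Step 4: the error.} For $\mu_0$-almost every $z\in K_I$ and $\Pi^I$-almost every $Z$, the positions of $Y(z)$ and $Z$ lie in the same cell at each time $t_k$. Their velocities thus differ by at most $2\sqrt d\,H/\tau+\omega(\tau)\le C\eta$ at all times. It follows that $\sup_t|Y_t(z)-Z_t|\le C\eta$, and that the jumps and excursions along $Y(z)$ are at most $C\eta$.

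For an arbitrary $z\in\operatorname{supp}\mu_0$, a kick either changes the velocity by at most $Ch/\tau$ or sends it into $B_{R+C}$. Since $nh/\tau\le\eta$, both $|Y_t(z)|$ and the excursions along $Y(z)$ are at most $CR$.

Take the potential given by Lemma~\ref{lem:rules}(iii). For each $I$, couple $\mu_0|_{K_I}$ with the multiple of $\Pi^I$ that has the same mass, and couple the remainders arbitrarily. The remainder of $\Pi$ consists of $\Pi-\Pi'$ and a part of $\Pi'$ of mass at most $4\eta$. Therefore
\[
W_2^2(\Pi^{-\nabla U},\Pi)\le C\eta^2+CR^2\eta+C\int(R^2+\|Z\|^2)\,d(\Pi-\Pi'),
\]
and it suffices to take $\eta$ small.
\end{proof}

We can now prove the results stated at the beginning of the section.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (a), and apply Proposition~\ref{prop:approx} with $\Pi'$ equal to the restriction of $\Pi$ to $\{\|Z\|\le R\}$. The integral there is at most $2\int_{\{\|Z\|>R\}}\|Z\|^2d\Pi$, which tends to zero as $R\to\infty$. This proves (c). Lemma~\ref{lem:neuron} shows that (c) implies (d), and (d) clearly implies (b).

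Assume (b). For every force $F$ and every $0\le\varphi\in C_c(\R^{2d})$, Liouville's theorem gives
\[
\int s_0(Z_0)\varphi(Z_t)\,d\Pi^F=\int_\Omega\varphi(\Phi^F_t(z))\,dz\le\int\varphi\,dz .
\]
Approximate $s_0$ in $L^1(\mu_0)$ by bounded continuous functions. The resulting error on the left is bounded uniformly over all laws with initial marginal $\mu_0$. The inequality therefore passes to the limit $\Pi$, which proves (a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ex}]
In (a), $s_0=0$ holds $\mu_0$-almost everywhere, so~\eqref{eq:L} is automatic.

In (b), let $\Pi$ be the law of $\Theta(z)$. By a change of variables, \eqref{eq:L} says that $\det D\Theta_t\ge e^{-\gamma dt}$ almost everywhere on $\Omega$, for each $t$. Since
\[
\det D\Theta_t(z)=\exp\Big(-\gamma dt+\int_0^t(\nabla_v\cdot G)(t',\Theta_{t'}(z))\,dt'\Big)
\]
is continuous in $t$, this is the stated condition. It remains to compare the two notions of approximation. The map $\Theta:\R^{2d}\to\X$ is Lipschitz, with some constant $K$, and $|z-z'|\le\|\Phi^F(z)-\Theta(z')\|$. Hence $\|\Phi^F(z)-\Theta(z)\|\le(1+K)\|\Phi^F(z)-\Theta(z')\|$ for all $z,z'$. This gives
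\[
W_2(\Pi^F,\Pi)\le\Big(\int\|\Phi^F(z)-\Theta(z)\|^2d\mu_0\Big)^{1/2}\le(1+K)\,W_2(\Pi^F,\Pi).
\]

In (c), fix the Brownian path. Then $(X,V-\lambda\mathsf B)$ solves an ODE with a Lipschitz vector field of divergence $-\gamma d$, so $Z_0\mapsto Z_t$ multiplies volumes by $e^{-\gamma dt}$. Averaging over $\mathsf B$ gives~\eqref{eq:L}. Gr\"onwall's lemma gives $\E\|Z\|^2<\infty$.
\end{proof}

For curves of measures, we build a law on paths by resampling the velocity very often, and then correct it slightly so that Proposition~\ref{prop:approx} applies.

\begin{proof}[Proof of Theorem~\ref{thm:curves}]
\emph{Necessity.} Let the forces $F_m$ track $\mu$ with errors tending to zero, and let $\bar\mu^m_t$ be the law of $(\Phi^{F_m}_t(z),s_0(z))$. These families satisfy (b) and the inequality in (a). The measures $\bar\mu_t^m\,dt$ are tight, since their $s$-marginal is fixed and their $z$-marginals converge. A subsequence converges weakly to a measure of the form $\bar\mu_t\,dt$, and $\bar\mu_t$ has $z$-marginal $\mu_t$ for almost every $t$. The inequality in (a) passes to the limit by lower semicontinuity, applied to $s\varphi(t,z)$ with $0\le\varphi\in C_c$. Identity (b) passes to the limit because the second moments of $v$ are bounded.

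\emph{Sufficiency, Step 1: resampling.} Let all $\mu_t$ be supported in $B_R$, with $R\ge1$. We may take $\bar\mu_0$ to be the law of $(z,s_0(z))$. Let $u_t(x,s)$ be the conditional mean of $v$ given $(x,s)$ under $\bar\mu_t$. By (b), the $(x,s)$-marginals solve the continuity equation with the bounded field $(u_t,0)$. By (F4), there are a random $R$-Lipschitz path $X$ and a random constant $S$ such that $\dot X_t=u_t(X_t,S)$ and $(X_t,S)$ has these marginals. Adjoin a random variable $V^0$ so that $(X_0,V^0,S)$ has law $\bar\mu_0$. In particular $S=s_0(X_0,V^0)$ and $\E S=|\Omega|$.

Let $\tau=T/n\le\frac12$, $t_k=k\tau$ and $\vartheta_0=0$. Given $(X,S,V^0)$, and independently for $k=1,\dots,n$, draw a time $\vartheta_k$ uniformly from $[t_{k-1},t_k]$, and then draw $V^k$ from $\bar\mu_{\vartheta_k}(dv\mid X_{\vartheta_k},S)$. The law of $(X_{\vartheta_k},V^k,S)$ is the average of $\bar\mu_t$ over $[t_{k-1},t_k]$, and
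\begin{equation}\label{eq:mean}
\E[V^k\mid X,S,V^0]=(X_{t_k}-X_{t_{k-1}})/\tau .
\end{equation}
Draw one more independent time $\vartheta$, uniformly from $[0,\tau-\tau^2]$. On $[t_{k-1},t_k]$, let $\tilde V$ equal $V^{k-1}$ until time $t_{k-1}+\vartheta$, pass linearly to $V^k$ in time $\tau^2$, and then remain constant. Put $\tilde X_t=X_0+\int_0^t\tilde V$. Then $\tilde Z=(\tilde X,\tilde V)$ belongs to $\X$, and $\tilde Z_0$ has law $\mu_0$.

For $t\in[t_{k-1},t_k]$, put $\hat Z_t=(X_{\vartheta_j},V^j)$, where $j=k-1$ if $t\le t_{k-1}+\vartheta$, and $j=k$ otherwise. The index $j$ depends only on $\vartheta$, so the law of $(\hat Z_t,S)$ is a mixture of measures $\bar\mu_{t'}$ with $|t'-t|\le2\tau$. Consequently the law of $\hat Z_t$ tends to $\mu_t$ in $W_2$, uniformly in $t$, as $\tau\to0$. By (a), we also have
\begin{equation}\label{eq:hat}
\E[S\varphi(\hat Z_t)]\le\int\varphi\,dz\qquad\text{for all }\varphi\ge0 .
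\end{equation}

Since the same $\vartheta$ is used in every interval, $|\tilde X_{t_k}-X_0-\tau\sum_{i=1}^kV^i|\le2R\tau$. By~\eqref{eq:mean}, the sum $\tau\sum_{i=1}^kV^i$ has conditional mean $X_{t_k}-X_0$, and its conditional variance is at most $TR^2\tau$. At a fixed time $t$, we have $\tilde V_t=V^j$ unless $\vartheta$ lies in a set of probability at most $2\tau$. Together these give
\begin{equation}\label{eq:close}
\E\big[|\tilde Z_t-\hat Z_t|^2\ \big|\ X,S,V^0\big]\le CR^2\tau .
\end{equation}

\emph{Step 2: restoring the Liouville inequality.} Fix a small $\eta>0$. Let $(\xi,\zeta)$ be an independent random vector with a Lipschitz density supported in $B_\lambda$, where $\lambda\le\eta$. Define a random element of $\X$ by
\[
Z^*_t=\tilde Z_t+1_{\{S>0\}}\,(\xi+t\zeta,\ \zeta).
\]
Let $\Pi^*$ be its law. The marginal $\Pi^*_0$ is obtained from $\mu_0$ by mollifying the absolutely continuous part. By continuity of translations in $L^1$, we can choose $\lambda$, independently of $\tau$, so that the measure $\Pi_0^*\wedge\mu_0$ has mass at least $1-\eta$, and so that the event
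\[
\mathcal G=\{s_0(Z_0^*)\le(1+\eta)S\}
\]
has probability at least $1-\eta$.

Let $\varphi_t$ be the density of $(\xi+t\zeta,\zeta)$, which is Lipschitz uniformly in $t$. By~\eqref{eq:hat} and~\eqref{eq:close}, the measure $B\mapsto\E[S\,1_B(Z_t^*)]$ has density
\[
\E[S\varphi_t(z-\tilde Z_t)]\le1+C|\Omega|R\sqrt\tau\,\operatorname{Lip}(\varphi_t).
\]
For small $\tau$ this is at most $1+\eta$, for all $t$.

Write $\Pi_0^*\wedge\mu_0=q\,\Pi_0^*$, with $0\le q\le1$. Let $\Pi$ be the sum of $q(Z_0)\Pi^*$ and the law of free flights with initial measure $\mu_0-q\,\Pi_0^*$. Define
\[
\Pi'(\cdot)=(1+\eta)^{-2}\,\E\big[q(Z_0^*)\,1_{\mathcal G}\,1_{\{Z^*\in\,\cdot\,\}}\big].
\]
Then $\Pi_0=\mu_0$, $\Pi'\le\Pi$, and $\Pi'$ satisfies~\eqref{eq:L}. The mass of $\Pi-\Pi'$ is at most $4\eta$, and $\Pi$ is concentrated on $\{\|Z\|\le CR\}$. For small $\tau$ we also have $\sup_tW_2(\Pi_t,\mu_t)\le CR\sqrt\eta$. Proposition~\ref{prop:approx} and Lemma~\ref{lem:neuron} now give piecewise constant controls in~\eqref{eq:neuron} with $\sup_tW_2(\Pi^F_t,\mu_t)\le CR\sqrt\eta$.
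\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:curves}]
In the two cases, $s_0$ is $\mu_0$-almost everywhere equal to a constant $s_*$, namely $0$ or $|\Omega|$. Test condition (b) of Theorem~\ref{thm:curves} with functions that do not depend on $x$ on the common support. This shows that the $s$-marginal is constant in time, so $\bar\mu_t=\mu_t\otimes\delta_{s_*}$ is the only candidate. For this family, (b) is~\eqref{eq:mass}. Condition (a) is automatic in the first case. In the second it is the density bound, which extends from almost every $t$ to every $t$ by continuity.
\end{proof}

\section{Conclusion}

We have determined the motions of an ensemble that can be approximated by a momentum neural ODE or, equivalently, by Newton's equation with a time-dependent potential. Apart from the relation $\dot x=v$, the only constraint left in the limit is Liouville's theorem, in the form of an inequality. Although our potentials are small, their gradients are large. It remains open to describe the approximable motions under a fixed bound on the force, and to find the number of switches needed for a given accuracy. We also do not know whether the same characterization holds for equations of order three or more whose control depends only on position.

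\appendix
\section{Appendix}

The following lemma adapts the rapid switching argument of~\cite{egbo} to conservative neurons.

\begin{lemma}\label{lem:neuron}
Let Assumption~\ref{asmp} hold, let $U$ be a potential, and let $\eta>0$. There is a force $F$ of the form~\eqref{eq:neuron}, with piecewise constant controls, such that $\|\Phi^F(z)-\Phi^{-\nabla U}(z)\|\le\eta$ for all $z\in\operatorname{supp}\mu_0$.
\end{lemma}

\begin{proof}
Take a ball that contains the unit neighborhood of all positions reached from $\operatorname{supp}\mu_0$ under $-\nabla U$. Freeze $U$ on short time intervals and expand it in a Fourier series on a large cube. This approximates $-\nabla U$, uniformly on the ball and on each interval, by a finite sum of fields $k\,\psi(k\cdot x)$, with $k\in\R^d$ and $\psi$ continuous. A Lipschitz function that is not affine is not a polynomial. By (F1), each $\psi$ is approximated by combinations of the functions $\sigma(\lambda q+\theta)$, and by a small perturbation we may take $\lambda\ne0$. With $w=\lambda k$, we obtain a force $\bar F$ that is a sum of $m$ conservative neurons on each interval. By Gr\"onwall's lemma, applied with the Lipschitz constant of $\nabla U$, we can arrange that the trajectories of $\bar F$ are within $\eta/2$ of those of $-\nabla U$.

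Divide each interval into $n$ periods, and each period into $m$ equal parts. On the $i$th part, let $F_n$ be $m$ times the $i$th neuron. The forces $F_n$ are Lipschitz and locally bounded, uniformly in $n$, and $F_n-\bar F$ has zero time average over each period. Along the trajectories $x(t)$ of $\bar F$ we therefore have
\[
\int_0^t(F_n-\bar F)(t',x(t'))\,dt'=O(1/n),
\]
uniformly in $t$ and in $z\in\operatorname{supp}\mu_0$. Gr\"onwall's lemma gives $\|\Phi^{F_n}(z)-\Phi^{\bar F}(z)\|=O(1/n)$, and we take $F=F_n$ with $n$ large.
\end{proof}

\begin{thebibliography}{99}
\bibitem{aczl} A.~\'Alvarez-L\'opez, J.~Cheng, L.~Zhang, and Q.~Li. Point interpolation and distributional universality in flow-based generative models. arXiv:2611.04207, 2026.
\bibitem{ags} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2nd edition, 2008.
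\bibitem{benes} V.~E. Bene\v{s}. \emph{Mathematical Theory of Connecting Networks and Telephone Traffic}. Academic Press, 1965.
\bibitem{bt} P.~Berger and D.~Turaev. Generators of groups of Hamiltonian maps. arXiv preprint, 2022.
\bibitem{brenier} Y.~Brenier. The least action principle and the related concept of generalized flows for incompressible perfect fluids. \emph{J. Amer. Math. Soc.}, 2:225--255, 1989.
\bibitem{chen} R.~T.~Q. Chen, Y.~Rubanova, J.~Bettencourt, and D.~Duvenaud. Neural ordinary differential equations. In \emph{NeurIPS}, 2018.
\bibitem{dww} A.~Dvoretzky, A.~Wald, and J.~Wolfowitz. Relations among certain ranges of vector measures. \emph{Pacific J. Math.}, 1:59--74, 1951.
\bibitem{elam} K.~Elamvazhuthi. Quantitative flow approximation properties of narrow neural ODEs. arXiv:2503.04068, 2025.
\bibitem{egbo} K.~Elamvazhuthi, B.~Gharesifard, A.~L. Bertozzi, and S.~Osher. Neural ODE control for trajectory approximation of continuity equation. \emph{IEEE Control Systems Letters}, 6:3152--3157, 2022.
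\bibitem{grb} B.~Geshkovski and D.~Ruiz-Balet. Constructive conditional normalizing flows. arXiv:2602.08606, 2026.
\bibitem{kps} B.~Kazandjian, E.~Pozzoli, and M.~Sigalotti. Orbits and attainable Hamiltonian diffeomorphisms of mechanical Liouville equations. arXiv preprint, 2025.
\bibitem{kp} H.~Kesten and G.~C. Papanicolaou. A limit theorem for stochastic acceleration. \emph{Comm. Math. Phys.}, 78:19--63, 1980.
\bibitem{konig} D.~K\H{o}nig. \"Uber Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre. \emph{Math. Ann.}, 77:453--465, 1916.
\bibitem{lax} P.~D. Lax. Approximation of measure preserving transformations. \emph{Comm. Pure Appl. Math.}, 24:133--135, 1971.
\bibitem{leshno} M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6:861--867, 1993.
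\bibitem{rbaz} D.~Ruiz-Balet, E.~Affili, and E.~Zuazua. Interpolation and approximation via momentum ResNets and neural ODEs. \emph{Systems \& Control Letters}, 162, 2022.
\bibitem{rbz} D.~Ruiz-Balet and E.~Zuazua. Neural ODE control for classification, approximation, and transport. \emph{SIAM Review}, 65:735--773, 2023.
\bibitem{sander} M.~E. Sander, P.~Ablin, M.~Blondel, and G.~Peyr\'e. Momentum residual neural networks. In \emph{ICML}, 2021.
\bibitem{shnirelman} A.~I. Shnirelman. Generalized fluid flows, their approximation and applications. \emph{Geom. Funct. Anal.}, 4:586--620, 1994.
\bibitem{symon} K.~R. Symon and A.~M. Sessler. Methods of radio frequency acceleration in fixed field accelerators with applications to high current and intersecting beam accelerators. In \emph{CERN Symposium on High Energy Accelerators and Pion Physics}, 1956.
\bibitem{toth} P.~Toth, D.~J. Rezende, A.~Jaegle, S.~Racani\`ere, A.~Botev, and I.~Higgins. Hamiltonian generative networks. In \emph{ICLR}, 2020.
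\end{thebibliography}

\end{document}
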